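# NONUNIQUENESS IN MONOTONE MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Suppose that a bounded non-decreasing function is observed at $n$ distinct points, with independent, identically distributed errors whose density $g$ is continuous and positive at their median, zero. The non-decreasing fits which minimize the sum of absolute deviations form a polytope. We ask how large it is.

Let $K_n$ be the number of distinct values of the largest fit. We show that the dimension of the polytope is asymptotic in probability to $3K_n/2$ and its $l_1$ diameter to $K_n/(2g(0))$. The failure of uniqueness therefore yields a consistent estimator of $g(0)$. The $l_p$ diameter is bounded in probability for $p>3/2$, but in general not for $p<3/2$. For equally spaced observations, at an interior point where the function has a positive derivative, the fitted value is unique with probability tending to one half. The length of the interval of fitted values there, multiplied by $n^{2/3}$, has a limit distribution which we identify.

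*AMS subject classifications.* Primary 62G08, 62G20; Secondary 60G50.

*Key words and phrases.* Monotone regression, median, nonuniqueness, reflected random walk.

**1. Introduction and summary.** Let $Y_1,\dots,Y_n$ be observed at distinct points $t_1<\dots<t_n$ of $[0,1]$, and let their medians $m_i=m(t_i)$ be non-decreasing. Building on Robertson and Waltman (1968), Cryer, Robertson, Wright and Casady (1972) studied the estimator

$$\hat m_k=\max_{r\le k}\ \min_{s\ge k}\ M\{Y_r,\dots,Y_s\},\tag{1.1}$$

in which the median $M$ of an even number of items is the midpoint of the middle two. They noted that $\hat m$ belongs to the set $\mathcal S$ of solutions of the problem

$$\text{minimize }\ \sum_{i=1}^n|Y_i-f_i|\quad\text{subject to } f_1\le\dots\le f_n.\tag{1.2}$$

The midpoint convention selects one solution from many. For the data $(4,1,5,2,3)$ it gives $(2.5,2.5,3,3,3)$, but every vector $(b,b,c,c,3)$ with $1\le b\le c$ and $2\le c\le 3$ fits equally well. How much freedom does the convention conceal?

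The polytope $\mathcal S$ has a smallest element $\underline m$ and a largest element $\overline m$. Put

$$w_k=\overline m_k-\underline m_k,\qquad W_n=\sum_{k=1}^n w_k,\qquad d_n=\dim\mathcal S .$$

The $l_p$ diameter of $\mathcal S$ is $(\sum w_k^p)^{1/p}$. Call a maximal run of indices on which $\overline m$ is constant a *plateau*. Let $K_n$ be the number of plateaus and $Q_n$ the number of those having even length.

We assume throughout that

$$Y_i=m_i+Z_i,\qquad m_1\le\dots\le m_n\le m_1+V,\tag{1.3}$$

where the $Z_i$ are independent with a common distribution function $G$ and density $g$, and

$$G(0)=\tfrac12,\qquad g\text{ is continuous at }0,\qquad g_0=g(0)>0.\tag{1.4}$$

Here $G$ and $V$ are fixed, while the $m_i$ may change arbitrarily with $n$.

The deterministic structure of $\mathcal S$ is known. Jordan, Mühlemann and Ziegel (2019) characterize all solutions through their level sets. Mösching and Dümbgen (2020) describe the extreme solutions and obtain uniform rates for both. The cube root limit theory of monotone median regression is due to Wright (1984) and Wang and Huang (2002); see Álvarez and Yohai (2012) for related M-estimators. That theory works on the scale $n^{-1/3}$, on which the solutions at a fixed point cannot be told apart. We know of no earlier determination of the size of $\mathcal S$ for random data.

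Section 2 describes $\mathcal S$ by means of random walks. In Section 3 we prove, under (1.3) and (1.4) alone, that

$$Q_n/K_n\to\tfrac12,\qquad d_n/K_n\to\tfrac32,\qquad W_n/K_n\to 1/(2g_0)\tag{1.5}$$

in probability. The last limit is the scale factor in the distribution of $\hat m$. Estimating it from spacings is an old idea (Siddiqui (1960)), but here the fit chooses the spacings and there is no bandwidth.

In Section 4 we show, again under (1.3) and (1.4) alone, that for $0<y\le1$ the expected number of $k$ with $w_k>y$ is at most $Cy^{-3/2}$, however large $n$ is. In particular the Euclidean diameter of $\mathcal S$ is bounded in probability. For equally spaced observations and an interior point with $m'(t)>0$, we find the joint limit law of $\hat m_k$ and $w_k$. It shows that the exponent $3/2$ is the best possible and, with (1.5), gives an asymptotic pivot for $m(t)$.

**2. The set of solutions.** With probability one the $Y_i$ are distinct, and we assume that they are. We write $(r,s]$ for $\{r+1,\dots,s\}$. The letter $C$ denotes constants depending only on $G$, $V$ and any indicated arguments.

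As in Cryer *et al.* (1972), we work with signs. For a real *level* $x$, let $\xi_i(x)=1$ if $Y_i\ge x$ and $\xi_i(x)=-1$ otherwise. The probabilities $p_i(x)=P[\xi_i(x)=1]=1-G(x-m_i)$ are non-decreasing in $i$. Put

$$S_j(x)=\sum_{i\le j}\xi_i(x),\qquad L_j(x)=S_j(x)-\min_{0\le i\le j}S_i(x).$$

Let $A(x)$ be the set of minimizers of $S_j(x)$ over $0\le j\le n$, with least element $\alpha(x)$ and greatest element $\beta(x)$. These are left continuous step functions of $x$. We omit $x$ when it is understood.

An interval $(r,s]$ is an *excursion* if $S_r=S_s<S_j$ for $r<j<s$. It is a *free block* at level $x$ if $r$ and $s$ are consecutive elements of $A(x)$. Equivalently, it is an excursion, $L_r=0$, and $S_j\ge S_s$ for all $j\ge s$.

Part (a) of the first lemma is the level set characterization of Jordan *et al.* (2019). We include its short proof.

LEMMA 2.1. (a) *A non-decreasing vector $f$ is in $\mathcal S$ if and only if $j_f(x)=\#\{i:f_i<x\}$ is in $A(x)$ for every $x$. Moreover,*

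$$\overline m_k\ge x\iff\alpha(x)<k,\qquad \underline m_k\ge x\iff\beta(x)<k.\tag{2.1}$$

(b) *The index $k$ lies in a free block at level $x$ if and only if $\underline m_k<x\le\overline m_k$. This block is the same for all such $x$, and none of its observations lies strictly between $\underline m_k$ and $\overline m_k$. The number of distinct free blocks is $d_n$.*

PROOF. Suppose that $x<x'$, $j\in A(x)$, $j'\in A(x')$ and $j'<j$. Then

$$0\le S_j(x')-S_{j'}(x')\le S_j(x)-S_{j'}(x)\le0 .$$

Hence

$$j,j'\in A(x)\cap A(x')\quad\text{and}\quad \xi_i(x)=\xi_i(x')\ \text{ for } i\in(j',j].\tag{2.2}$$

In particular $\alpha$ and $\beta$ are non-decreasing, so each is of the form $j_f$. Part (a) now follows from the identity

$$\sum_i|Y_i-f_i|=\int\big[S_{j_f(x)}(x)+\#\{i:Y_i<x\}\big]\,dx .$$

The first assertion of (b) follows from (2.1). Let $(r,s]$ and $(r',s']$ be the free blocks containing $k$ at levels $x<x'$. Apply (2.2) with $j=s$ and $j'=r'$. It shows that $r'\le r$, $s'\le s$, and that $A(x)$ and $A(x')$ agree between $r'$ and $s$. So the blocks coincide and have no observation in $[x,x')$. In particular, distinct free blocks are disjoint.

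If $(r,s]$ is a free block, then by (2.2) no $j$ with $r<j<s$ is a minimizer at any level. Every solution is therefore constant on $(r,s]$. All solutions agree outside the free blocks, so $d_n$ is at most the number of blocks.

Conversely, let $(r,s]$ be free at level $x$, and let $A$ be constant on the real interval $(x-\varepsilon,x]$. Take $j_f=\alpha$ below this interval, $j_f=\beta$ above it, and either $j_f=r$ or $j_f=s$ on it. The two resulting solutions differ by $\varepsilon$ times the indicator of the block. This gives the reverse inequality. ∎

Let $U_r(x)$ be the number of minimizers of $S_0(x),\dots,S_r(x)$ other than the first.

LEMMA 2.2. *A plateau $(a,s]$ has value $x=Y_i$ for some $i\in(a,s]$. Let $r$ be the largest $j<i$ with $S_j(x)\le S_s(x)$, and call $(r,i,s)$ the triple of the plateau. Then $r\ge a$.*

*Indices $r<i\le s$ form the triple of a plateau if and only if, at level $Y_i$, we have $S_j\ge S_s$ for all $j\ge s$ and one of the following holds:*

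(i) *$(r,s]$ is an excursion and $L_r\le1$ (a regular plateau);*

(ii) *$r+1=i=s$ and $L_r=0$ (a singular plateau).*

*The plateau has even length exactly when it is regular and $L_r=0$. It contains $U_r+1$ free blocks if its length is even, and $U_r$ otherwise.*

PROOF. By (2.1), plateaus correspond to jumps of $\alpha$, with $a=\alpha(x)$ and $s=\alpha(x+)$. Thus $x=Y_i$ for some $i$, and passing from $x$ to $x+$ lowers $S_j$ by 2 for $j\ge i$. Since $S_s(x)\ge S_a(x)$ and $S_s(x+)<S_a(x+)$, we have $a<i\le s$ and $S_s(x)-S_a(x)\in\{0,1\}$. Hence $r\ge a$.

Since $s=\alpha(x+)$, at level $x$ we have $S_j>S_s$ for $i\le j<s$ and $S_j\ge S_s$ for $j\ge s$. If $i<s$, then $(r,s]$ is an excursion and $L_r=S_s-S_a\le1$. If $i=s$, then $S_{s-1}=S_s-1=S_a$, which gives (ii). Conversely, the stated conditions imply $\alpha(Y_i)\le r$ and $\alpha(Y_i+)=s$.

The length $s-a$ has the parity of $S_s-S_a$. By Lemma 2.1(b), the free blocks in the plateau are free at level $x$, so their number is the number of elements of $A(x)$ in $(a,s]$. The last two assertions follow. ∎

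One consequence of the lemma is the formula

$$Q_n=\#\{i:\alpha(Y_i)<i\le\beta(Y_i)\}.\tag{2.3}$$

Call $k$ *$\eta$-bad* if $\overline m_k>m_k+\eta$ or $\underline m_k<m_k-\eta$, and let $b_n(\eta)$ be the number of such $k$. The next proof adapts that of Theorem 2.3 of Cryer *et al.* (1972).

LEMMA 2.3. *For each $\eta>0$, $Eb_n(\eta)\le C(\eta)$. Also $\max_k w_k=O_P(1)$.*

PROOF. If $l$ independent signs each equal 1 with probability at most $p<\frac12$, their sum is nonnegative with probability at most $\rho^l$, where $\rho=2(p(1-p))^{1/2}$.

Divide the indices into at most $1+2V/\eta$ runs on each of which $m_i$ varies by at most $\eta/2$. Let $k$ be in the run ending at $c$, and take $x=m_k+\eta$. If $\overline m_k\ge x$, then $S_c-S_j\ge0$ for some $j<k$. With $p=1-G(\eta/2)$, this has probability at most $\sum_{l>c-k}\rho^l$. Sum over $k$, and treat $\underline m$ symmetrically.

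In the same way $P[\overline m_n\ge m_n+z]\le\sum_{l\ge1}\rho^l$ with $p=1-G(z)$. This tends to zero as $z\to\infty$, and the same holds for $P[\underline m_1\le m_1-z]$. Finally, $w_k\le\overline m_n-\underline m_1$. ∎

Fix $\eta_0>0$ so that $g_0/2\le g\le2g_0$ and $\frac14\le G\le\frac34$ on $[-2\eta_0,2\eta_0]$, and let

$$I(x)=\{j:|x-m_j|\le\eta_0\}.$$

This is an interval of indices. It is empty unless $x$ lies in a real interval of length $V+2\eta_0$.

LEMMA 2.4. *Let $X$ be a real interval of length $|X|$. The expected number of singular plateaus $(a,s]$ with value $x\in X$ and $s\in I(x)$ is at most $8g_0|X|$.*

PROOF. By Lemma 2.2 and independence, the expectation is

$$\int_X\sum_{s\in I(x)}g(x-m_s)\,P[L_{s-1}=0]\,P[S_j\ge S_s\text{ for all } j\ge s]\,dx .$$

Here $g(x-m_s)\le8g_0p_s(x)$, and $p_s(x)$ times the two probabilities equals $P[\beta(x)=s-1]$. These last probabilities sum to at most one. ∎

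**3. Dimension and total width.** By Lemma 2.2, the observations to the left of an excursion decide the parity of its plateau. The first lemma shows that they do so almost fairly. Let $U_r^*$ count those minimizers $j$, among the ones counted by $U_r$, for which $p_j\le\frac34$.

LEMMA 3.1. *Let $\xi_1,\dots,\xi_r$ be independent signs with $p_1\le\dots\le p_r$.*

(a) *We have $(1-p_r)P[L_r=1]\le p_rP[L_r=0]$, and $P[U_r^*\ge u\mid L_r]\le(3/4)^u$ for $u=1,2,\dots$.*

(b) *For each $\delta>0$ there are an integer $J$ and an $\varepsilon\in(0,\frac14)$ with the following property. If $r\ge J$ and $|p_j-\frac12|\le\varepsilon$ for $r-J<j\le r$, then*

$$\big|P[L_r=0\mid L_r\le1]-\tfrac12\big|\le\delta,\qquad\big|E[U_r^*\mid L_r\le1]-1\big|\le\delta .$$

PROOF. The sequence $L_j=(L_{j-1}+\xi_j)^+$ is a Markov chain started at zero. With $q_j=1-p_j$ and $\pi_j(y)=P[L_j=y]$,

$$\pi_j(0)=q_j[\pi_{j-1}(0)+\pi_{j-1}(1)],\qquad \pi_j(y)=p_j\pi_{j-1}(y-1)+q_j\pi_{j-1}(y+1)\quad(y\ge1).$$

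Substitution shows that if $\pi=\pi_{j-1}$ satisfies

$$q_j\pi(y+1)\le p_j\pi(y)\quad\text{for all }y\ge0,\tag{3.1}$$

then so does $\pi=\pi_j$. Since $p_j$ is non-decreasing, induction shows that both $\pi_{j-1}$ and $\pi_j$ satisfy (3.1) for every $j$. This proves the first part of (a).

Read the chain backward from time $r$. It is again a Markov chain, and at time $j$ it moves up with probability at most $p_j$. For a state $y\ge1$ this assertion reduces to $q_j^2\pi_{j-1}(y+1)\le p_j^2\pi_{j-1}(y-1)$. From state zero the probability of moving up is

$$\kappa_{j-1}=\pi_{j-1}(1)/[\pi_{j-1}(0)+\pi_{j-1}(1)]\le p_j .$$

A transition from 0 to 0 marks a new strict minimum of $S$. Hence $U_r$ is the number of backward moves from 0 to 1 made before the first move from 0 to 0, or before time zero is reached. The second part of (a) follows.

Under the hypotheses of (b) we have $U_r^*=U_r$, $\kappa_j\le\frac12+\varepsilon$ and $P[U_r\ge u\mid L_r]\le(\frac12+\varepsilon)^u$. We need matching lower bounds.

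Let $\Pi$ be the transition matrix of the chain with fair signs. It is symmetric, and describes a simple random walk $R_T$ folded about $-\frac12$. If $\psi$ is the indicator of $\{0,\dots,c\}$, then $\Pi^T\psi(y)=P[-c-1\le y+R_T\le c]$. Therefore

$$\Pi^T\psi(0)-\Pi^T\psi(1)=P[R_T=c]-P[R_T=c+2]=\frac{2(c+1)}{T+c+2}P[R_T=c]\le\frac2T\,\Pi^T\psi(0).$$

The inequality holds because each of the $c+1$ values $-c,-c+2,\dots,c$ is at least as likely as $c$. By linearity, $\Pi^T\psi(1)\ge(1-2/T)\Pi^T\psi(0)$ for every non-increasing $\psi\ge0$ of finite support.

Let $r-J+T\le j\le r$, and take

$$\psi(y)=\Big(\frac{1-2\varepsilon}{1+2\varepsilon}\Big)^y\pi_{j-T}(y)\,1\{y\le T+1\}.$$

This is non-increasing by (3.1). Comparing the probabilities of paths of $T$ steps gives $\pi_j(y)=(1+O(T\varepsilon))\Pi^T\psi(y)$ for $y=0,1$ when $T\varepsilon$ is small. Given $\delta'>0$, choose $T$ large and then $\varepsilon$ small. We obtain $\kappa_j\ge\frac12-\delta'$ for all these $j$. The case $j=r$ gives the first assertion of (b).

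By recurrence of the fair walk there is a $T'$ such that, for small $\varepsilon$, a walk moving up with probability at most $\frac12+\varepsilon$ goes from 1 to 0 within $T'$ steps with probability at least $1-\delta'$. Consequently

$$P[U_r\ge u\mid L_r\le1]\ge[(1-\delta')(\tfrac12-\delta')]^u\quad\text{whenever } u(T'+1)+T\le J .$$

Sum over $u$, taking $\delta'$ small and then $J$ large. Since $\sum_{u\ge1}2^{-u}=1$, the second assertion follows. ∎

Cryer *et al.* (1972) observed that isotonized estimators tend to be too low at the smallest observation points. This effect alone produces many plateaus.

LEMMA 3.2. *$K_n\to\infty$ in probability.*

PROOF. We may take $m_1=0$. It suffices to consider subsequences along which $m_j\to\mu_j$ for each fixed $j$. Let $\mu=\lim_j\mu_j\le V$. We show that for every $k$ and $\delta>0$ there is a $k'>k$ with $P[\overline m_k<\overline m_{k'}]\ge1-2\delta$ for all large $n$. Iterating this proves the lemma.

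The fair walk is unbounded below. So there are $T$ and $\eta>0$ such that, with probability at least $1-\delta$,

$$\sum_{j\le s}\operatorname{sign}(Z_j+3\eta)<-k\quad\text{for some }s\le T .$$

Put $x=\mu-2\eta$. For large $n$ we have $m_j\le\mu+\eta$ for $j\le T$. The displayed event then implies $S_s(x)<-k$, so that $\alpha(x)>k$ and $\overline m_k<x$.

There is also a $j_0$ such that, for large $n$, $m_j\ge\mu-\eta$ for all $j\ge j_0$. For these $j$, $p_j(x)\ge1-G(-\eta)>\frac12$. By the strong law there is a $k'>k$, not depending on $n$, such that $S_j(x)>0$ for all $j\ge k'$ with probability at least $1-\delta$. On that event $\alpha(x)<k'$ and $\overline m_{k'}\ge x$. ∎

We shall use two standard facts. The first is the Hájek–Rényi inequality: if the increments of a martingale $M_h$, with $M_0=0$, have second moments at most $c$, then

$$P\Big[\sup_{h\ge H}|M_h|/h>\delta\Big]\le2c/(\delta^2H).\tag{3.2}$$

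The second concerns a counting process $N$ with continuous compensator $\Gamma$. For every real $\theta$, the process $\exp\{\theta N-(e^\theta-1)\Gamma\}$ is a nonnegative local martingale, and so has expectation at most one (see Andersen, Borgan, Gill and Keiding (1993), Chapter II).

THEOREM 3.3. *Under* (1.3) *and* (1.4),

$$Q_n/K_n\to\tfrac12,\qquad d_n/K_n\to\tfrac32,\qquad W_n/K_n\to1/(2g_0)$$

*in probability. The convergence is uniform over all $m_1,\dots,m_n$ satisfying* (1.3).

PROOF. Uniformity is automatic, since the $m_i$ may depend on $n$.

Number the plateaus from the right. For $h\le K_n$, let $\Theta_h$ consist of the triple $(r,i,s)$ of the $h$th plateau together with $Y_{r+1},\dots,Y_n$. For $h>K_n$, let it consist of an end marker and all the data. At levels above $Y_i$, $\alpha$ is the first minimizer of $S_j$ over $s\le j\le n$. Hence $\Theta_h$ determines the first $h-1$ plateaus, their triples, and the minimizers of $S$ within each at its own level. In particular the $\sigma$-fields $\mathcal F_h=\sigma(\Theta_h)$ increase.

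By Lemma 2.2, the event that the $h$th triple is a given regular triple $(r,i,s)$ is the intersection of $\{L_r(Y_i)\le1\}$ with an event determined by $Y_{r+1},\dots,Y_n$. Thus, given $\mathcal F_h$, the vector $(Y_1,\dots,Y_r)$ has its original law conditioned on $L_r(x)\le1$, where $x=Y_i$ is now fixed. For a singular triple the condition is $L_r(x)=0$.

Let $e_h$ indicate that the $h$th plateau has even length, and let $u_h$ be its value of $U_r^*(x)$. Set both equal to zero for $h>K_n$. They are $\mathcal F_{h+1}$-measurable, and by Lemma 3.1(a) their second moments given $\mathcal F_h$ are bounded. An index counted by $U_r$ but not by $U_r^*$ lies in the plateau and is $\eta_0$-bad. So, by Lemmas 2.1–2.3,

$$Q_n=\sum_he_h,\qquad d_n=Q_n+\sum_hu_h+O_P(1).\tag{3.3}$$

Fix $\delta>0$. Take $J$ and $\varepsilon$ from Lemma 3.1(b), and choose $\eta>0$ so that $|G-\frac12|\le\varepsilon$ on $[-2\eta,2\eta]$. Call a plateau *good* if it is regular and

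$$r\ge J,\qquad|x-m_{r+1}|\le\eta,\qquad m_{r+1}-m_{r+1-J}\le\eta .$$

For a good plateau, Lemma 3.1(b) shows that $E[e_h\mid\mathcal F_h]$ is within $\delta$ of $\frac12$ and $E[u_h\mid\mathcal F_h]$ is within $\delta$ of 1.

The three displayed conditions fail for at most $J$, $b_n(\eta)$ and $JV/\eta$ plateaus respectively. There are $O_P(1)$ singular plateaus by Lemmas 2.3 and 2.4. Hence all but $O_P(1)$ plateaus are good.

By (3.2) and Lemma 3.2, the sums of $e_h-E[e_h\mid\mathcal F_h]$ and of $u_h-E[u_h\mid\mathcal F_h]$ over $h\le K_n$ are $o_P(K_n)$. Since $\delta$ is arbitrary, (3.3) gives the first two limits. In particular $Q_n\to\infty$ in probability.

For the third limit, regard the level $x$ as time. The counting processes $1\{Y_i\le x\}$ have intensities $1\{Y_i\ge x\}\gamma(x-m_i)$, where $\gamma=g/(1-G)$. The function $\gamma$ is continuous at zero and $\gamma(0)=2g_0$. For $0<\eta\le\eta_0$, define the predictable processes

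$$H_i(x)=1\{\alpha(x)<i\le\beta(x),\ |x-m_i|\le\eta\}.$$

Then $Q'=\sum_iH_i(Y_i)$ is the final value of a counting process whose compensator has final value

$$\Gamma=\sum_i\int H_i(x)1\{Y_i\ge x\}\gamma(x-m_i)\,dx .$$

By (2.3), $0\le Q_n-Q'\le b_n(\eta)$, so $Q'\to\infty$ in probability. Markov's inequality gives $P[\theta Q'-(e^\theta-1)\Gamma>z]\le e^{-z}$. Using small $\theta$ of both signs, we conclude that $\Gamma/Q_n\to1$ in probability.

Since $S_\alpha=S_\beta$, exactly half of the signs in $(\alpha(x),\beta(x)]$ are positive. By (2.1),

$$\int\#\{i\in(\alpha(x),\beta(x)]:Y_i\ge x\}\,dx=\tfrac12\int(\beta(x)-\alpha(x))\,dx=\tfrac12W_n .$$

The further restriction $|x-m_i|\le\eta$ reduces this integral by at most $b_n(\eta)\max_kw_k=O_P(1)$. Thus $\Gamma=\gamma^*(W_n/2-O_P(1))$, where $\gamma^*$ lies between the infimum and the supremum of $\gamma$ on $[-\eta,\eta]$. Since $\eta$ is arbitrary, $g_0W_n/Q_n\to1$ in probability, and the third limit follows. ∎

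**4. Comparisons among solutions.** We turn to the individual widths $w_k$. A wide free block requires a long interval containing none of its observations, so it must usually be short. The following lemma controls the lengths.

LEMMA 4.1. *For every level $x$ and every integer $l\ge1$, the expected number of free blocks $F$ at level $x$ with $|F\cap I(x)|\ge l$ is at most $Cl^{-1/2}$.*

PROOF. At most two free blocks meet $I(x)$ in exactly one index. By summation over powers of two, it therefore suffices to prove the bound for blocks with $2l\le|F\cap I(x)|<4l$.

Divide $I(x)$ into consecutive cells of $l$ indices, discarding a remainder. Each block under consideration contains a cell. For a cell $(c,c']$, put

$$\mu_-=\min_{j\le c}S_j,\qquad\mu_+=\min_{j\ge c'}S_j .$$

If the cell lies in a free block, then $\mu_-=\mu_+$. Given the signs outside the cell, this equality prescribes the sum of the $l$ signs inside. These have $\frac14\le p_j\le\frac34$, so the conditional probability is at most $\min(\frac34,Cl^{-1/2})$. The second bound follows by Fourier inversion, since each sign has characteristic function of modulus at most $(1-\frac34\sin^2\theta)^{1/2}$.

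A bounded number of cells lie within $4l$ of an end of $I(x)$, and they contribute $Cl^{-1/2}$. If any other cell lies in one of our blocks, that block has length less than $4l$. The following event $O$ then occurs: $\mu_-$ is attained in $[c-4l,c]$ and $\mu_+$ is attained in $[c',c'+4l]$. This event depends only on the signs outside the cell. Hence

$$P[O,\ \mu_-=\mu_+]\le Cl^{-1/2}P[O]\le4Cl^{-1/2}P[O,\ \mu_-\ne\mu_+].$$

On $O$, the interval $[c-4l,c'+4l]$ contains $\beta$ if $\mu_-<\mu_+$, and contains $\alpha$ if $\mu_->\mu_+$. Each index belongs to a bounded number of these intervals. So the last probabilities have a bounded sum over the cells. ∎

THEOREM 4.2. *Under* (1.3) *and* (1.4) *there is a constant $C$, depending only on $G$ and $V$, such that for all $n$ and all $0<y\le1$,*

$$E\,\#\{k:w_k>y\}\le Cy^{-3/2}.\tag{4.1}$$

PROOF. By Lemma 2.3 it is enough to consider, for $y\le\eta_0$, the number $\nu$ of indices $k$ which have $w_k>3y$ and are not $\eta_0$-bad.

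For such a $k$, the levels $x$ between $\underline m_k+y$ and $\overline m_k-y$ form an interval of length greater than $y$. At each of them $k\in F\cap I(x)$ for a free block $F$, and by Lemma 2.1(b) no observation of $F$ is within $y$ of $x$.

Given the signs at level $x$, the observations are independent. Each $Y_j$ with $j\in I(x)$ is then within $y$ of $x$ with probability at least $g_0y/2$. Summing over the free blocks at level $x$ and using Lemma 4.1, we obtain

$$yE\nu\le\int E\sum_F|F\cap I(x)|\,e^{-g_0y|F\cap I(x)|/2}\,dx\le C\sum_{l=1,2,4,\dots}l^{1/2}e^{-g_0yl/2}\le Cy^{-1/2}.\qquad∎$$

COROLLARY 4.3. *Under* (1.3) *and* (1.4), *the $l_p$ diameter of $\mathcal S$ is $O_P(1)$ if $p>3/2$, and is $O_P(n^{1/p-2/3})$ if $1\le p<3/2$. Each of $W_n$, $K_n$ and $d_n$ is $O_P(n^{1/3})$.*

PROOF. By (4.1),

$$E\sum_k\min(w_k,1)^p\le p\int_0^1y^{p-1}\min(n,Cy^{-3/2})\,dy .$$

This is $O(1)$ in the first case and $O(n^{1-2p/3})$ in the second. The truncation can be removed because $\max_kw_k=O_P(1)$. The last assertion follows from the case $p=1$ and Theorem 3.3. ∎

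The bound on $K_n$ parallels the one given by Meyer and Woodroofe (2000) for least squares.

To state the limit law, let $B$ be a standard two-sided Brownian motion, and consider the greatest convex minorant of $B(u)+u^2$, studied by Groeneboom (1989). Let $D$ be its slope at zero and $\Lambda$ the length of its linear piece containing zero. Let $\chi$ equal 0 or 1 with probability $\frac12$ each, and let $\zeta$ be exponential with mean one. Take $\chi$, $\zeta$ and $(D,\Lambda)$ to be independent.

THEOREM 4.4. *Assume* (1.3) *and* (1.4), *with $m_i=m(i/n)$ for a fixed non-decreasing function $m$. Let $t\in(0,1)$ and suppose that $m'(t)$ exists and is positive. Put $k=\lceil nt\rceil$ and $\lambda_n=(n/(g_0m'(t)))^{2/3}$, and let $N_n$ be the length of the plateau containing $k$. Then $P[w_k=0]\to\frac12$, and*

$$\big(2g_0\lambda_n^{1/2}(\hat m_k-m(t)),\ N_n/\lambda_n,\ g_0N_nw_k\big)\to(D,\ \Lambda,\ \chi\zeta)\tag{4.2}$$

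*in distribution. The same holds with any other element of $\mathcal S$ in place of $\hat m$. In particular,*

$$n^{2/3}w_k\to\big(m'(t)^2/g_0\big)^{1/3}\chi\zeta/\Lambda\quad\text{in distribution.}$$

PROOF. We begin with the usual cube root argument, which locates the plateau. Put $x_v=m(t)+v/(2g_0\lambda_n^{1/2})$. Uniformly for bounded $v$ and $j/\lambda_n$,

$$E\xi_{k+j}(x_v)=\lambda_n^{-1/2}\,(2j/\lambda_n-v+o(1)).\tag{4.3}$$

It follows that

$$X_n(u,v)=\lambda_n^{-1/2}\big[S_{k+\lfloor u\lambda_n\rfloor}(x_v)-S_k(x_v)\big]\to X(u,v)=B(u)+u^2-vu\tag{4.4}$$

in distribution, uniformly on compact sets. For $v=0$ this is Donsker's theorem. The difference $X_n(u,v)-X_n(u,0)$ has mean tending to $-vu$ and variance $O(\lambda_n^{-1/2})$. It is monotone in each variable on each quadrant, so it converges locally uniformly in probability.

By (4.3) and the monotonicity of $m$, for large $n$ the mean in (4.3) is at least $\lambda_n^{-1/2}$ for all $j\ge(|v|+1)\lambda_n$. It is at most $-\lambda_n^{-1/2}$ for all $j\le-(|v|+1)\lambda_n$. Hence (3.2) shows that, for each $v$, both $\alpha(x_v)-k$ and $\beta(x_v)-k$ are $O_P(\lambda_n)$.

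Let $\varphi_+(v)$ and $\varphi_-(v)$ be the minima of $X(u,v)$ over $u\ge0$ and $u\le0$. These are independent concave functions, and almost surely neither minimum is attained at zero for any $v$. So $\varphi_+$ decreases strictly and $\varphi_-$ increases strictly. They cross at $v=D$.

The minimizer over $u\ge0$ is unique except at the countably many $v$ where $\varphi_+$ is not differentiable. For fixed $v$, the variable $\varphi_-(v)$ has no atoms. Conditioning on the right half of $B$, we see that $D$ is almost surely not an exceptional value. The same is true on the left. Thus $X(\cdot,D)$ has exactly two minimizers $u_-<0<u_+$, and $\Lambda=u_+-u_-$.

All minimizers of $X(\cdot,v)$ are negative if $v<D$ and positive if $v>D$. By (2.1), (4.4) and the tightness just proved, both $\overline m_k$ and $\underline m_k$, normalized as in (4.2), converge to $D$ jointly with $X_n$.

Let $(a,s]$ be the plateau containing $k$, with value $x$ and triple $(r,i,s)$. Since $a=\alpha(x)$, $s=\alpha(x+)$ and $\alpha$ is monotone, all these indices are $k+O_P(\lambda_n)$. Each of $S_a(x)$, $S_r(x)$ and $S_s(x)$ is within one of the minimum, and $a<k\le s$. Therefore, jointly with the preceding limits,

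$$(a-k)/\lambda_n\to u_-,\qquad(s-k)/\lambda_n\to u_+,\qquad\min(r-a,\ s-r)/\lambda_n\to0.\tag{4.5}$$

We next show that $r$ is near $a$ rather than near $s$. Fix $c,\delta>0$. Consider regular plateaus with value $x\in[x_{-c},x_c]$, with $(r,s]\subset I(x)$, and with $s-r\le\delta\lambda_n$. By Lemma 2.2 their expected number is

$$\int_{x_{-c}}^{x_c}\sum_{(r,s]}\ \sum_{i\in(r,s]}g(x-m_i)\,P[L_r\le1]\,P\big[(r,s]\text{ is an excursion}\mid\xi_i=1\big]\,P[S_j\ge S_s\text{ for all }j\ge s]\,dx,$$

where the first sum is over the intervals just described. Lemma 3.1(a) gives $P[L_r\le1]\le4P[L_r=0]$. Removing the condition $\xi_i=1$ costs another factor of at most 4. The product of the three probabilities is then the probability that $(r,s]$ is a free block. By Lemma 4.1 the expected number is at most

$$C\,(x_c-x_{-c})\sum_{l\le\delta\lambda_n}l^{-1/2}\le Cc\,\delta^{1/2}.$$

By Lemma 2.4, singular plateaus contribute $O(\lambda_n^{-1/2})$. Let $\delta\to0$ and then $c\to\infty$, and use (4.5). We find that $(r-a)/\lambda_n\to0$ in probability, and that with probability tending to one

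$$\text{the plateau containing $k$ is regular and } r<k\le s.\tag{4.6}$$

Suppose that (4.6) holds. If $L_r(x)=1$, then $\beta(x)<r$, so $w_k=0$. If $L_r(x)=0$, then $(r,s]$ is the free block containing $k$. In that case $w_k>0$ and $\overline m_k$ is one of the observations of the block.

The same reasoning applies to the reflected data $-Y_n,\dots,-Y_1$. Their largest solution is the reflection of $\underline m$, and their free blocks are the reflections of ours. So, outside an event of vanishing probability, $w_k>0$ implies that $\underline m_k$ is also an observation of the block. By Lemma 2.1(b), with probability tending to one,

$$w_k=\omega\cdot1\{L_r(x)=0\},\qquad\omega=x-\max\{Y_j:j\in(r,s],\ Y_j<x\}.\tag{4.7}$$

Finally, on the event (4.6), condition on $(r,i,s)$, on $x=Y_i$, and on the signs $\xi_j(x)$ for $j>r$. By Lemma 2.2, $(Y_1,\dots,Y_r)$ is then conditioned only on $L_r(x)\le1$. By Lemma 3.1(b), the conditional probability that $L_r(x)=0$ tends to $\frac12$ in probability.

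The $(s-r)/2$ observations in $(r,s]$ with negative signs are conditionally independent of each other and of $Y_1,\dots,Y_r$. Each is conditioned only to be less than $x$. For $z>0$, the conditional probability that $g_0(s-r)\omega>z$ is therefore

$$\prod_{j\in(r,s]:\ \xi_j=-1}\frac{G\big(x-m_j-z/(g_0(s-r))\big)}{G(x-m_j)} .$$

This tends to $e^{-z}$ in probability, because $s-r\to\infty$ and $\max_{j\in(r,s]}|x-m_j|\to0$. The conditioning determines $x=\overline m_k$ and $s-r$, and $(s-r)/N_n\to1$. Hence the limits $\chi$ and $\zeta$ are independent of $(D,\Lambda)$, and (4.7) completes the proof. ∎

COROLLARY 4.5. *Under the hypotheses of Theorem* 4.4,

$$N_n^{1/2}\,(K_n/W_n)\,(\hat m_k-m(t))\to D\Lambda^{1/2}\quad\text{in distribution.}$$

PROOF. Combine (4.2) with Theorem 3.3. ∎

This limit is the pivotal law of Deng, Han and Zhang (2021), who normalized the least squares estimator by the length of its own block. For the median, Corollary 4.5 shows that the remaining scale factor can be read from the two extreme solutions.

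COROLLARY 4.6. *Suppose that the hypotheses of Theorem* 4.4 *hold at every $t\in(0,1)$. Then*

$$\liminf_{n\to\infty} n^{-1}E\,\#\{k:w_k>n^{-2/3}\}>0,$$

*so the exponent in* (4.1) *cannot be reduced. Moreover, $W_n$, $K_n$ and $d_n$ have exact order $n^{1/3}$ in probability, and for $1\le p<3/2$ the $l_p$ diameter of $\mathcal S$ has exact order $n^{1/p-2/3}$ in probability.*

PROOF. The first expression equals $\int_0^1P[w_{\lceil nt\rceil}>n^{-2/3}]\,dt$, so the first assertion follows from Theorem 4.4 and Fatou's lemma.

Integrating over $t$ in the same way, the expected proportion of indices in plateaus longer than $cn^{2/3}$ has an upper limit which tends to zero as $c\to\infty$. When that proportion is at most one half, $K_n\ge n^{1/3}/(2c)$. Theorem 3.3 transfers this lower bound to $W_n$ and $d_n$. Hölder's inequality gives $\sum w_k^p\ge n^{1-p}W_n^p$. The upper bounds are in Corollary 4.3. ∎

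For the user of (1.1), these results say that the tie-breaking convention has little effect on accuracy. Under (1.3) and (1.4), any two conventions give fitted vectors at Euclidean distance $O_P(1)$. In the setting of Theorem 4.4, they differ at $t$ by $O_P(n^{-2/3})$, against an estimation error of order $n^{-1/3}$. It is nevertheless worth computing both extreme solutions, since their difference supplies the standard error.

We have not proved a rate for $W_n/K_n$, nor settled whether the $l_{3/2}$ diameter is bounded. The proofs use one observation at each point, and designs with replication are not covered.
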